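# Concept Removal as Label Noise: Main-Task Guarantees for Every Downstream Model

Claude

*Autonomous unpublished manuscript*

## Abstract

After a concept is removed, the embeddings usually go to a model that is frozen or refitted with regularization. Existing methods say little about how that model will perform. We prove that a categorical concept can be removed so that the edited embeddings are independent of it, keep their original distribution, and affect the main task only through label noise. Every downstream model then keeps the same fraction of its advantage over chance, under every loss, and we identify the optimal fraction. The edit needs no labels at inference time, and it can be small. Take whitened Gaussian embeddings of any dimension, a concept with $k+1$ values and a task with $m+1$ values, however nonlinearly encoded. Then a factor $1-\varepsilon$ of the optimum is reached at mean squared distortion $4m\log(1/\varepsilon)+O(k+m)$. This follows from a quantitative form of Blackwell's theorem, which holds for all distributions with finite variance and has a sharp leading constant. For regularized linear heads, we show that a projection has a uniform loss guarantee exactly when it preserves the task covariance, and that SPLINCE attains the best such guarantee for squared loss.

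## 1 Introduction

The embeddings of a neural network carry the information needed for its task together with concepts, such as gender, that a user may want it to ignore. Post-hoc concept removal edits the embeddings so that the concept can no longer be read from them. LEACE (Belrose et al., 2023) does this against linear readers at the smallest possible mean squared distortion.

A small edit can still damage the task. Suppose gender is removed in the middle of a network that predicts professions. The later layers are nonlinear and were fitted to unedited embeddings, and the two labels are dependent. Some accuracy must be lost, but the network may lose much more than it has to.

Holstege et al. (2025) proposed SPLINCE, which also preserves the covariance between the embeddings and the task label. They left open whether this yields a guarantee on the main-task loss, and whether covariance is the right quantity to preserve. They also asked how to intervene with little distortion in earlier layers, where their projection sometimes fails.

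We answer these questions at the population level. Our main result is that one edit can serve every downstream model. It makes the embeddings independent of the concept and leaves their distribution unchanged. The joint law of embedding and task label changes exactly as if some labels had been redrawn at random. The noise rate is optimal, and for concentrated distributions it can be approached at a distortion that does not grow with the dimension.

The distortion bound comes from a general theorem. Whatever an edit does to the encoding of $n$ labels can also be done, up to a factor $1-\varepsilon$, by an edit that is no larger than the cost of transporting $\frac n2\log(1/\varepsilon)+O(n)$ nats of information. We then return to linear heads and determine exactly what the range constraint of SPLINCE guarantees.

## 2 Related work

**Linear concept removal**: INLP (Ravfogel et al., 2020), SAL (Shao et al., 2023), LEACE and SPLINCE apply a projection and protect against linear readers. Holstege et al. (2025) show that projections with the same kernel give the same predictions after unregularized refitting. He et al. (2026) show that preserving the task covariance can leave the concept readable within task classes.

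**Removal against all readers**: Chowdhury et al. (2025), Saillenfest (2026) and Simai et al. (2026) give conditions for exact independence with maximal retained information. In their ideal settings the concept is a function of the embedding, and Simai et al. also take the preserved factor to be independent of the concept. We need neither assumption, and we control both the displacement and the loss of frozen models. Akbari et al. (2026) study the trade-off between utility and nonlinear removal, and Avitan et al. (2026) argue for edits that stay on the data manifold.

Optimal transport has been used to obtain independence with the concept label (Gordaliza et al., 2019). It has also been used without the label, for scalar predictions and binary concepts (Divol and Gaucher, 2024). The criterion in Theorem 1(c) is of the type known from perfect privacy (Rassouli and Gündüz, 2017).

**Mathematical tools**: Blackwell (1953) and Strassen (1965) characterize the posteriors that a Markov kernel can produce, and we use their separation argument. Our question is how far the kernel must move its input. The case in which nothing has to be preserved is close, for Gaussian measures, to classical localization (Lovász and Simonovits, 1993; Gromov, 2003). Our subject is the case of a prescribed nonzero posterior.

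We take the quantization of an optimal plan in the coordinates of Minty (1962) from Eckstein and Nutz (2023); see also Carlier et al. (2023). Their errors are additive and depend on moments or supports. We need a relative error that is uniform over all marginals, and we obtain it from the ellipsoid theorem of Milman (1986).

## 3 Theory

Let $x\in\mathbb R^d$ be an embedding with law $\mu$ and finite second moment. Let $y$ be the task label and $z$ the concept. An *edit* is a square-integrable random vector $r\in\mathbb R^d$ computed from $x$ and fresh randomness, so it does not see the labels. Its *distortion* is $\mathbb E\|r-x\|^2$. It is a *perfect eraser* if $r$ is independent of $z$. Logarithms are natural, and $C$ denotes a universal constant.

Our bounds use the *transport profile* of $\mu$,
$$
\omega_\mu(h)^2=\sup\Big\{\sum_u p_u W_2^2(\mu_u,\mu):\ \mu=\sum_u p_u\mu_u,\ H(p)\le h\Big\}.
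$$
The supremum runs over countable mixtures, $H$ is Shannon entropy, and $W_2$ is the Wasserstein distance. The profile measures how far $\mu$ can move when we condition on $h$ nats of information.

For many distributions it does not depend on $d$. Suppose $x=\Phi(\xi)+e$, where $\xi$ has the standard Gaussian law $\gamma$, the map $\Phi$ is $L$-Lipschitz, and $e$ may depend on $\xi$. Then
$$
\omega_\mu(h)\le L\sqrt{2h}+2\,(\mathbb E\|e\|^2)^{1/2}. \tag{1}
$$
Indeed, the law $\gamma_u$ of $\xi$ in component $u$ is at most $\gamma/p_u$. The inequality of Talagrand (1996) therefore gives $W_2^2(\gamma_u,\gamma)\le2\,\mathrm{KL}(\gamma_u\|\gamma)\le2\log(1/p_u)$, and (1) follows from the triangle inequality. This covers Gaussians, their Lipschitz images, and Gaussian mixtures with a common covariance.

### 3.1 Removing a concept while protecting every downstream model

Let $y'$ be a copy of $y$ that is independent of everything else. The *advantage* of a prediction $\hat y$ under a loss $\ell$ is
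$$
\mathrm{Adv}_\ell(\hat y)=\mathbb E\,\ell(\hat y,y')-\mathbb E\,\ell(\hat y,y).
$$
An edit *acts as label noise with signal $s$* if
$$
\mathrm{law}(r,y)=s\cdot\mathrm{law}(x,y)+(1-s)\cdot\mathrm{law}(x,y'). \tag{2}
$$
Such an edit has law $\mu$. It also satisfies $\mathrm{Adv}_\ell(f(r))=s\,\mathrm{Adv}_\ell(f(x))$ for every measurable model $f$ and every loss for which the expectations exist.

As a benchmark, allow a separate fair predictor to be built for each model and loss. For a model $f$ with finitely many outputs, let $\mathrm{Fair}(f,\ell)$ be the supremum of $\mathrm{Adv}_\ell(\hat y)$ over randomized predictions $\hat y$ that are computed from $x$, independent of $z$, and distributed like $f(x)$. Define
$$
s^\star=\inf\Big\{\frac{\mathrm{Fair}(f,\ell)}{\mathrm{Adv}_\ell(f(x))}:\ \mathrm{Adv}_\ell(f(x))>0\Big\}.
$$
Finally, let $\mathcal G_y\subset L^2(\mu)$ be the span of the functions $\Pr(y=j\mid x)-\Pr(y=j)$, and define $\mathcal G_z$ in the same way.

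**Theorem 1 (Concept removal as label noise).** *Let $y$ take $m+1$ values and $z$ take $k+1$ values, and suppose $y$ is not independent of $x$.*

*(a) Some perfect eraser acts as label noise with signal $s^\star$. No perfect eraser with law $\mu$ guarantees a larger fraction of the advantage to every model and loss.*

*(b) For every $\varepsilon\in(0,1]$, some perfect eraser acts as label noise with signal $(1-\varepsilon)s^\star$ and satisfies*
$$
\mathbb E\|r-x\|^2\le4\,\omega_\mu\Big(\frac m2\log\frac1\varepsilon+C(k+m)\Big)^2 .
$$
*If $y$ is a function of $x$, this also holds with $\varepsilon=0$ and the logarithmic term omitted.*

*(c) $s^\star>0$ if and only if $\mathcal G_y\cap\mathcal G_z=\{0\}$.*

*(d) If an edit with law $\mu$ leaves a positive advantage to every model and loss that had one, then it acts as label noise.*

Appendix A.1 contains the proof. Independence from $z$ and equation (2) hold exactly for every $\varepsilon$. The parameter only lowers the signal. For whitened Gaussian embeddings, (1) turns the bound into
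$$
\mathbb E\|r-x\|^2\le4m\log(1/\varepsilon)+O(k+m).
$$
For comparison, LEACE has distortion up to $k$ on whitened data, and resampling the embedding costs $2d$.

Theorem 1 extends both constraints of SPLINCE to all later layers at once. With one-hot labels, every square-integrable feature map $\phi$ satisfies
$$
\mathrm{Cov}(\phi(r),z)=0,\qquad \mathrm{Cov}(\phi(r),y)=s\,\mathrm{Cov}(\phi(x),y).
$$
The eraser needs no knowledge of those layers, and they never receive inputs from a new distribution. By (d), among edits that keep the distribution, this form of covariance preservation is the only way to protect every model. The condition in (c) holds whenever $\mathrm{Cov}(x,y)$ has rank $m$ and its column space meets that of $\mathrm{Cov}(x,z)$ only at zero, which is the transversality assumption of SPLINCE.

The guarantee also covers refitting, since an edited sample has the law of an unedited sample with noisy labels. With balanced classes, the accuracy above chance of every classifier is multiplied by $s$. For $s>0$, the most accurate classifier in any hypothesis class therefore remains the most accurate one.

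### 3.2 Every edit can be made small

Let $w\in\mathbb R^n$ be any centered, square-integrable label vector. The *readout* of an edit $r$ is the function $T_r(a)=\mathbb E[w\mid r=a]$. If $w$ contains the centered indicators of a categorical label, then $T_r$ and the law of $r$ determine the joint law of $r$ and that label.

**Theorem 2 (Small edits suffice).** *Let $r_0$ be any edit. Let $\nu$ be its law, and suppose its readout takes values in a subspace of dimension $m\le n$. For every $\varepsilon\in(0,1]$ there is an edit $r$ with law $\nu$ and readout $T_r=(1-\varepsilon)T_{r_0}$ such that*
$$
\big(\mathbb E\|r-x\|^2\big)^{1/2}\le W_2(\mu,\nu)+\omega_\mu(h)+\omega_\nu(h),\qquad h=\frac m2\log\frac1\varepsilon+Cn. \tag{3}
$$
*If $T_{r_0}$ takes at most $N$ values, the same holds with $\varepsilon=0$ and $h=\log N+Cn$.*

The term $W_2(\mu,\nu)$ is unavoidable, and it vanishes when the edit keeps the distribution. No regularity is assumed of the way $x$ encodes $w$, or of $r_0$. The theorem applies equally to erasure, steering and the exchange of two concepts. If $r_0$ is only linearly guarded for a concept included in $w$, then so is $r$.

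The proof is in Appendix A.2. The difficulty is that prescribing a readout imposes $n$ constraints at every point of $\mathbb R^d$. By convexity, it is enough to satisfy one linear test at a time. Each test is an optimal transport problem in the label space, whose solution lies on a monotone set. We cut this set into few cells, in such a way that the test is passed however the points are matched within each cell. That freedom is then used to move the embeddings as little as possible.

Theorem 2 also gives a guarantee tailored to one model.

**Corollary 1.** *Let $y,z$ be as in Theorem 1, and let $f$ be a frozen model with $N$ outputs. Let $\hat y$ be any prediction computed from $x$ that is independent of $z$ and distributed like $f(x)$. Then some perfect eraser $r$ with law $\mu$ satisfies $\mathrm{law}(f(r),y)=\mathrm{law}(\hat y,y)$ and has distortion at most $4\,\omega_\mu(\log N+C(k+m))^2$.*

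To see this, draw $r_0$ from $\mu(\cdot\mid f=\hat y)$. Its readout for the indicators of $y$ and $z$ depends only on $f(r_0)$, so the last part of Theorem 2 applies. A frozen network can thus match any fair predictor that has the same output frequencies.

### 3.3 What does the range constraint guarantee?

We now turn to linear heads. Let $x$ and $y\in\mathbb R^m$ be centered, and let all variables have finite second moments. Assume that $\Sigma_{xx}$ is invertible and that the cross-covariances $\Sigma_{xy}$ and $\Sigma_{xz}$ are nonzero. Put
$$
W=\Sigma_{xx}^{-1/2},\qquad \mathcal K=\mathrm{colsp}(W\Sigma_{xz}),\qquad \mathcal T=\mathrm{colsp}(W\Sigma_{xy}),
$$
and suppose the smallest principal angle $\alpha$ between $\mathcal K$ and $\mathcal T$ is positive.

SPLINCE is the matrix $P$ of least distortion under the kernel constraint $P\Sigma_{xz}=0$ and the range constraint $P\Sigma_{xy}=\Sigma_{xy}$. In whitened coordinates it projects along $\mathcal K$ onto $\mathcal T+(\mathcal K+\mathcal T)^\perp$ (Holstege et al., 2025, Theorem 1).

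A *regularizer* is a function $R:\mathbb R^{d\times m}\to[0,\infty]$ with $R(0)=0$ and $R(\tau\Theta)\le\tau R(\Theta)$ for $0<\tau\le1$. This includes ridge and lasso penalties, and sparsity and rank constraints. The *gain* and *retention* of a centered edit are
$$
G_R(r)=\mathbb E\|y\|^2-\inf_\Theta\big\{\mathbb E\|y-\Theta^{\mathrm T}r\|^2+R(\Theta)\big\},\qquad
\rho(r)=\inf_{R:\,G_R(x)>0}\frac{G_R(r)}{G_R(x)}.
$$

**Theorem 3 (Covariance preservation and regularized refitting).**

*(a) $\rho(r)>0$ if and only if $\mathrm{Cov}(r,y)=c\,\Sigma_{xy}$ for some $c\ge1$. In particular, a projection has positive retention if and only if it satisfies the range constraint.*

*(b) SPLINCE has retention $\sin^2\alpha$, and no linear map satisfying the kernel constraint has more.*

*(c) Let $y\in\{-1,1\}$ be balanced, and suppose $\mathbb E|\theta^{\mathrm T}x|\ge\kappa\,(\mathbb E(\theta^{\mathrm T}x)^2)^{1/2}$ for all $\theta$. If the gain is measured in logistic loss, SPLINCE has retention at least $\frac12\kappa^2\sin^2\alpha$.*

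Appendix A.3 contains the proof. It follows that LEACE has retention zero unless it coincides with SPLINCE.

Theorem 3 needs the head to be refitted, or at least rescaled. Take $\Sigma_{xx}=I$, $z=a^{\mathrm T}x$ and $y=b^{\mathrm T}x$ for unit vectors $a,b$ at an angle $\alpha<\pi/2$. The frozen head $b$ has loss $\|b-P^{\mathrm T}b\|^2$ on $Px$. This equals $\cos^2\alpha$ for LEACE and the larger value $\cot^2\alpha$ for SPLINCE. The zero excess risk in Theorem 3 of Holstege et al. (2025) arises because that calculation evaluates the head on $P^{\mathrm T}x$ instead of $Px$. For frozen models, the relevant guarantee is therefore Theorem 1.

## 4 Examples and lower bounds

### 4.1 Correlated binary labels

The experiments of Holstege et al. (2025) vary $p=\Pr(y=a\mid z=a)\ge\frac12$ for balanced binary labels. Suppose both labels are functions of $x$.

A balanced prediction that is independent of $z$ errs with probability at least $p-\frac12$ in each group, a case of the bound of Zhao and Gordon (2022). Taking $f(x)=y$ gives $s^\star\le2(1-p)$. Flipping the majority label of each group with probability $1-1/(2p)$ attains this error. Drawing $r$ from the predicted class then acts as label noise. Hence
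$$
s^\star=2(1-p).
$$
By Theorem 1, a single perfect eraser turns every accuracy $\frac12+\delta$ into $\frac12+2(1-p)\delta$. For whitened Gaussian embeddings its distortion is bounded by a universal constant, whatever the dimension, the value of $p$ or the shape of the classes.

### 4.2 The distortion bounds are sharp

**Theorem 4.** *Each statement below holds for $\mu=\mathcal N(0,I_d)$ with a suitable $d$. In (a) and (b), $m$ is fixed, $\varepsilon\to0$, and the instance depends on $\varepsilon$.*

*(a) There are $w\in\mathbb R^m$ and an edit $r_0$ with law $\mu$ such that every edit with law $\mu$ and readout $(1-\varepsilon)T_{r_0}$ has distortion at least $(4-o(1))\,m\log(1/\varepsilon)$.*

*(b) There are a task with $m+1$ values and a binary concept, with $s^\star=1$, such that every perfect eraser acting as label noise with signal at least $1-\varepsilon$ has distortion at least $(2-o(1))\,m\log(1/\varepsilon)$.*

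*(c) There is a concept with $k+1$ values for which every perfect eraser with law $\mu$ has distortion at least $3k/4$.*

The proof is in Appendix A.4. For Gaussian embeddings, the leading constant of Theorem 2 is thus exact, and that of Theorem 1 is within a factor of two. Part (b) also shows that no dimension-free bound holds at $\varepsilon=0$ in general.

## 5 Discussion and Limitations

Theorems 1 and 2 are existence results for a known distribution. The edits are randomized, and we give no efficient algorithm or sample complexity for them. The guarantees also do not cover a test distribution in which the dependence between the labels has changed.

The value $s^\star$ is a worst case over models and losses. It can be small when a single distinction between task classes is closely tied to the concept. Corollary 1 is then more useful, because it can be tailored to the model and loss of interest.

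Theorem 2 also carries a warning for interpretability. Small edits can rewrite the encoding of a few labels in almost any statistically feasible way. A distortion of the same order as that of LEACE is therefore not evidence that an intervention touched only its target.

## 6 Conclusion

Covariance preservation is what a uniform main-task guarantee requires. For regularized linear heads it must hold for the embeddings, and SPLINCE then achieves the optimal fraction $\sin^2\alpha$ in squared loss. For arbitrary frozen models it must hold, up to a common factor, for every function of the embeddings, and concept removal then becomes label noise. This stronger property is compatible with exact independence from the concept, an unchanged distribution and, for concentrated embeddings, dimension-free distortion. Computing such edits for structured encodings remains open.

## A Proofs of theorems

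We identify an edit of law $\nu$ with the joint law $\pi\in\Pi(\mu,\nu)$ of $(x,r)$, and write $T_\pi$ for its readout. Put $F(x)=\mathbb E[w\mid x]$. Since the edit sees only $x$, every $\theta\in L^2(\nu;\mathbb R^n)$ satisfies
$$
\langle\theta,T_\pi\rangle_{L^2(\nu)}=\int\langle F(x),\theta(r)\rangle\,d\pi(x,r). \tag{4}
$$
A measurable function is *simple* if it takes finitely many values.

**Lemma 1.** *The map $\pi\mapsto T_\pi$ is affine and weakly continuous. Let $\mathcal S\subset\Pi(\mu,\nu)$ be nonempty, convex and weakly closed, and let $T\in L^2(\nu;\mathbb R^n)$. If*
$$
\sup_{\pi\in\mathcal S}\langle\theta,T_\pi\rangle\ge\langle\theta,T\rangle\quad\text{for every simple }\theta,
$$
*then $T=T_\pi$ for some $\pi\in\mathcal S$.*

*Proof.* Approximate $F$ in $L^2(\mu)$ and $\theta$ in $L^2(\nu)$ by bounded continuous functions. By Cauchy–Schwarz this approximates (4) uniformly in $\pi$, so (4) is continuous in $\pi$. It is clearly affine.

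Since $\Pi(\mu,\nu)$ is weakly compact, the image of $\mathcal S$ is convex and weakly compact, and it is bounded by $\|F\|_2$. A point outside it is strictly separated from it by some $\theta\in L^2(\nu;\mathbb R^n)$. By boundedness, a nearby simple function also separates. ∎

### A.1 Proof of Theorem 1

Let $w_y\in\mathbb R^m$ and $w_z\in\mathbb R^k$ be the centered indicators of all but one value of $y$ and of $z$. Put $g(x)=\mathbb E[w_y\mid x]$, which is nonzero by assumption. An edit is a perfect eraser exactly when its readout of $w_z$ vanishes. An edit of law $\mu$ satisfies (2) exactly when its readout of $w_y$ is $sg$. Conditional expectation contracts $L^2$, so a readout $sg$ forces $s\le1$. Below, $T_\pi$ is the readout of $w_y$.

**(a)** Let $\mathcal S\subset\Pi(\mu,\mu)$ be the set of perfect erasers. It contains $\mu\otimes\mu$, and it is convex and closed by Lemma 1. Predictions independent of $x$ have advantage zero, so $s^\star\ge0$.

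Fix a simple $\theta$, and regard it as a model with loss $\ell(a,y)=-\langle a,w_y\rangle$. Its advantage is $\langle\theta,g\rangle$ on $x$, and $\langle\theta,T_\pi\rangle$ after an edit $\pi$. If $\langle\theta,g\rangle\le0$, the product coupling gives $\langle\theta,T_\pi\rangle=0\ge s^\star\langle\theta,g\rangle$.

Otherwise, take any $\hat y$ admissible in the definition of $\mathrm{Fair}(\theta,\ell)$, and draw $r$ from $\mu(\cdot\mid\theta=\hat y)$. This edit lies in $\mathcal S$ and has $\theta(r)=\hat y$. Therefore
$$
\sup_{\pi\in\mathcal S}\langle\theta,T_\pi\rangle\ge\mathrm{Fair}(\theta,\ell)\ge s^\star\langle\theta,g\rangle .
$$
Lemma 1 now gives an edit in $\mathcal S$ with readout $s^\star g$.

Conversely, if $r$ is a perfect eraser with law $\mu$, then $f(r)$ is admissible for $\mathrm{Fair}(f,\ell)$. So the fraction that $r$ guarantees is at most $s^\star$.

**(b)** Apply Theorem 2 to the edit from (a), with $w=(w_y,w_z)$ and $\nu=\mu$. The readout $(s^\star g,0)$ lies in an $m$-dimensional subspace of $\mathbb R^{m+k}$. If $y$ is a function of $x$, this readout takes at most $m+1$ values, and $\log(m+1)\le m$ is absorbed into the constant.

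**(c)** If $\psi\in\mathcal G_y\cap\mathcal G_z$, the edit from (a) gives $s^\star\psi(r)=\mathbb E[\psi(x)\mid r]=0$. So $s^\star>0$ forces $\psi=0$.

Now suppose the intersection is trivial, and let $(\psi_i)$ be an orthonormal basis of $\mathcal G_y$. Choose $\chi_i\in\mathcal G_y+\mathcal G_z$ orthogonal to $\mathcal G_z$, with $\langle\chi_i,\psi_j\rangle=\delta_{ij}$. All these functions are bounded and centered. For small $s>0$, the function
$$
1+s\sum_i\chi_i(x)\psi_i(r)
$$
is therefore the density, with respect to $\mu\otimes\mu$, of a coupling in $\Pi(\mu,\mu)$. Its readouts of $w_y$ and $w_z$ are $sg$ and $0$. By (a), $s^\star\ge s$.

**(d)** On simple functions, the nonzero linear functional $\theta\mapsto\langle\theta,g\rangle$ is positive only where $\theta\mapsto\langle\theta,T_\pi\rangle$ is positive. The second functional thus vanishes on the kernel of the first, and is a positive multiple of it. Hence $T_\pi=sg$ with $s>0$. ∎

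### A.2 Proof of Theorem 2

For random vectors, write $\mathrm{cov}(A,B)=\mathbb E\langle A-\mathbb EA,B-\mathbb EB\rangle$ and $\mathrm{var}(A)=\mathrm{cov}(A,A)$. Let $N(K,L)$ be the number of translates of $L$ needed to cover $K$, and let $L^\circ$ be the polar of $L$. We use the following theorem (Milman, 1986; Pisier, 1989, Chapter 7).

> There is a universal constant $C_1$ such that every origin-symmetric convex body $L\subset\mathbb R^n$ has an origin-symmetric ellipsoid $\mathcal E$ with $N(L,\mathcal E)\le C_1^n$ and $N(L^\circ,\mathcal E^\circ)\le C_1^n$.

**Lemma 2.** *Let $A\in\mathbb R^n$ be square-integrable and let $B\in\mathbb R^n$ take finitely many values. Suppose their coupling maximizes $\mathrm{cov}(A,B)$, with value $M\ge0$. For all $\varepsilon\in(0,1]$ and $\eta>0$ there is a countably valued function $u$ of $(A,B)$ with*
$$
H(u)\le\frac n2\log\frac1\varepsilon+C_0n,
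$$
*where $C_0$ is universal, and with the following property. Whenever $(A',u')$ has the law of $(A,u)$ and $(B',u')$ has the law of $(B,u)$,*
$$
\mathrm{cov}(A',B')\ge M-\varepsilon(M+\eta).
$$

*Proof.*

**Normalization.** Center $B$, and project $A$ orthogonally onto the span of the values of $B$. This changes no covariance. If the span is $\{0\}$, a constant $u$ works. Otherwise we work in that span, and we rescale $A$ so that $M+\eta=1$. The values $b_j$ that $B$ takes with positive probability now have the origin in the interior of their convex hull.

Kantorovich duality (Villani, 2003, Chapter 2) gives numbers $\psi(b_j)$ such that the convex function $\varphi(a)=\max_j\{\langle a,b_j\rangle-\psi(b_j)\}$ satisfies
$$
\varphi(A)+\psi(B)=\langle A,B\rangle\quad\text{almost surely.} \tag{5}
$$
The function $\varphi$ tends to infinity at infinity. After shifting $\psi$ by a constant, its minimum is $\varphi(a_0)=0$. Then
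$$
0=\varphi(a_0)\ge\mathbb E[\langle a_0,B\rangle-\psi(B)]=-\mathbb E\psi(B),\qquad \mathbb E\varphi(A)+\mathbb E\psi(B)=M\le1 .
$$

**A pair of dual bodies.** The set $K=\{\varphi\le1\}$ is a convex body. We find a large symmetric subset by the averaging argument of Stein (1956). We have
$$
\int\mathrm{vol}\big(K\cap(2c-K)\big)\,dc=2^{-n}\mathrm{vol}(K)^2,
$$
and the integrand vanishes for $c\notin K$. So for some $c\in K$, the symmetric body $L=(K-c)\cap(c-K)$ has volume at least $2^{-n}\mathrm{vol}(K)$. Since $K+\frac12L\subset c+\frac32(K-c)$, a maximal packing gives
$$
N(K,L)\le\frac{\mathrm{vol}(K+\frac12L)}{\mathrm{vol}(\frac12L)}\le6^n .
$$
By the definition of $\varphi$,
$$
\|B\|_{L^\circ}=\max_{a\in L}\langle a,B\rangle\le\max_{a\in K}\langle a-c,B\rangle\le1+\psi(B)-\langle c,B\rangle .
$$
Let $\Lambda=\lceil\max\{1,\varphi(A),\|B\|_{L^\circ}\}\rceil$. Then $\Lambda\le1+\varphi(A)+\|B\|_{L^\circ}$, so $\mathbb E\Lambda\le3$. Convexity gives $\varphi(a_0+(A-a_0)/\Lambda)\le1$. Hence
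$$
A+B\in(1-\Lambda)a_0+\Lambda(K+L^\circ). \tag{6}
$$

**The cells.** Applying an invertible matrix to $A$ and its inverse transpose to $B$ preserves inner products and all the relations above. We may therefore assume that Milman's ellipsoid for $L$ is the unit ball. Then $K+L^\circ$ is covered by $(6C_1^2)^n$ balls of radius 2.

Put $\delta=\sqrt\varepsilon$. A ball of radius $2\Lambda$ is covered by $(1+4\Lambda/\delta)^n\le(5\Lambda/\delta)^n$ balls of radius $\delta$. For each value of $\Lambda$, we can thus fix a cover of the set in (6) by at most $(30C_1^2\Lambda/\delta)^n$ balls of radius $\delta$. Let $u$ consist of $\Lambda$ and the index of the first ball that contains $A+B$.

A positive integer variable with mean at most 3 has entropy at most $\log(3e)$. By Jensen's inequality,
$$
H(u)\le\log(3e)+n\log(90C_1^2/\delta)\le\frac n2\log\frac1\varepsilon+C_0n .
$$

**Rematching within cells.** Any two pairs $(a,b)$ and $(\tilde a,\tilde b)$ satisfying (5) obey $\langle a-\tilde a,b-\tilde b\rangle\ge0$. Applying this to two conditionally independent copies of $(A,B)$ shows that $\mathrm{cov}(A,B\mid u)\ge0$. Consequently
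$$
\mathrm{var}(A\mid u)+\mathrm{var}(B\mid u)\le\mathrm{var}(A+B\mid u)\le\delta^2 .
$$
By Cauchy–Schwarz, every coupling of the two conditional laws has covariance in $[-\delta^2/2,\delta^2/2]$. The conditional means do not depend on the coupling. The law of total covariance gives $\mathrm{cov}(A',B')\ge M-\delta^2=M-\varepsilon$, which is the claim under our scaling. ∎

*Proof of Theorem 2.* Write $T_0=T_{r_0}$, let $\mathcal V$ be the subspace containing its values, and take $C=2C_0$. Let $\mathcal S$ be the set of couplings in $\Pi(\mu,\nu)$ that satisfy (3). It is convex, and it is weakly closed because distortion is lower semicontinuous. Fix a simple $\theta$ and $\eta>0$. By Lemma 1, it suffices to find $\pi\in\mathcal S$ with
$$
\langle\theta,T_\pi\rangle\ge(1-\varepsilon)\langle\theta,T_0\rangle-2\eta. \tag{7}
$$

**Step 1: cells that carry the readout.** Let $Q$ be the orthogonal projection onto $\mathcal V$. Let $(A,B)$ be a coupling of the laws of $T_0(r_0)$ and $Q\theta(r_0)$ with maximal covariance $M$. Since $T_0(r_0)$ is centered, $M\ge\langle\theta,T_0\rangle$. Lemma 2, applied in $\mathcal V$, gives $u$ with $H(u)\le\frac m2\log(1/\varepsilon)+C_0m$.

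Given $(A,B)$, draw $\tilde x$ from the conditional law of $x$ given $T_0(r_0)=A$. Draw $\tilde r$ from $\nu(\cdot\mid Q\theta=B)$. Then $\tilde x\sim\mu$, $\tilde r\sim\nu$ and $Q\theta(\tilde r)=B$. The tower property gives $\mathbb E[F(x)\mid T_0(r_0)]=T_0(r_0)$, so $\mathbb E[F(\tilde x)\mid A,B]=A$.

Conditioning on $u$ yields mixtures $\mu=\sum_up_u\mu_u$ and $\nu=\sum_up_u\nu_u$. Put $\bar F_u=\int F\,d\mu_u$ and $\bar\theta_u=\int\theta\,d\nu_u$. Then $\bar F_u=\mathbb E[A\mid u]\in\mathcal V$ and $Q\bar\theta_u=\mathbb E[B\mid u]$. Taking $A'$ and $B'$ conditionally independent given $u$ in Lemma 2, we obtain
$$
\sum_up_u\langle\bar F_u,\bar\theta_u\rangle\ge M-\varepsilon(M+\eta)\ge(1-\varepsilon)\langle\theta,T_0\rangle-\eta. \tag{8}
$$

If $T_0$ takes at most $N$ values, we instead take $u=T_0(r_0)$ and let $\mu_u,\nu_u$ be the conditional laws of $x$ and $r_0$. Then $H(u)\le\log N$ and $\bar F_u=u$. The left side of (8) equals $\langle\theta,T_0\rangle$, so (8) holds with $\varepsilon=0$.

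**Step 2: refining the cells.** For each $u$, couple the law of $F$ under $\mu_u$ and the law of $\theta$ under $\nu_u$ with maximal covariance. Lift this to a coupling of $\mu_u$ and $\nu_u$ by conditional sampling, and apply Lemma 2 in $\mathbb R^n$ with $\varepsilon=1$. This gives mixtures
$$
\mu_u=\sum_vp_{v|u}\,\mu_{uv},\qquad \nu_u=\sum_vp_{v|u}\,\nu_{uv},
$$
whose weights have entropy at most $C_0n$. For *every* choice of couplings $\pi_{uv}\in\Pi(\mu_{uv},\nu_{uv})$, they satisfy
$$
\sum_vp_{v|u}\int\langle F(x),\theta(r)\rangle\,d\pi_{uv}\ge\langle\bar F_u,\bar\theta_u\rangle-\eta. \tag{9}
$$

**Step 3: moving the embeddings.** Choose each $\pi_{uv}$ to be optimal for $W_2$, and set $\pi=\sum_{u,v}p_up_{v|u}\pi_{uv}\in\Pi(\mu,\nu)$. Equations (4), (8) and (9) give (7).

By the chain rule, the weights $p_up_{v|u}$ have entropy at most $h$. Also,
$$
W_2(\mu_{uv},\nu_{uv})\le W_2(\mu_{uv},\mu)+W_2(\mu,\nu)+W_2(\nu,\nu_{uv}).
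$$
Minkowski's inequality and the definition of the transport profile now give (3). So $\pi\in\mathcal S$. ∎

### A.3 Proof of Theorem 3

We have $G_R(r)=\sup_\Theta J_r(\Theta)$, where
$$
J_r(\Theta)=2\langle\Theta,\Sigma_{ry}\rangle-\mathrm{tr}(\Theta^{\mathrm T}\Sigma_{rr}\Theta)-R(\Theta).
$$

**(a)** Suppose $\rho(r)>0$, and take $R(\Theta)=2\max\{\langle\Theta,\Sigma_{ry}\rangle,0\}$. Then $G_R(r)=0$, and hence $G_R(x)=0$. Letting $\Theta\to0$ along rays gives
$$
\langle\Theta,\Sigma_{xy}\rangle\le\max\{\langle\Theta,\Sigma_{ry}\rangle,0\}\quad\text{for all }\Theta .
$$
The right side is the support function of the segment from $0$ to $\Sigma_{ry}$. The nonzero matrix $\Sigma_{xy}$ therefore lies on that segment, as required.

Conversely, let $\Sigma_{ry}=c\Sigma_{xy}$ with $c\ge1$, and choose $\lambda\ge1$ with $\Sigma_{rr}\preceq\lambda\Sigma_{xx}$. If $J_x(\Theta)>0$, then $\langle\Theta,\Sigma_{xy}\rangle>0$, and so $J_r(\Theta/\lambda)\ge J_x(\Theta)/\lambda$. Thus $\rho(r)\ge1/\lambda$. For a projection, $c$ is an eigenvalue and must equal 1.

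**(b)** Write a whitened vector as $a+t+o$, with $a\in\mathcal K$, $t\in\mathcal T$ and $o\perp\mathcal K+\mathcal T$. SPLINCE sends it to $t+o$, and $\|a+t\|\ge\|t\|\sin\alpha$. Its operator norm in whitened coordinates is thus at most $1/\sin\alpha$. We can therefore take $\lambda=1/\sin^2\alpha$ in (a).

For the upper bound, choose a unit vector $e$ such that $t=W\Sigma_{xy}e$ is nonzero and makes the angle $\alpha$ with $\mathcal K$. Let $R$ be zero on matrices of the form $\theta e^{\mathrm T}$ and infinite elsewhere. Then $G_R(x)=\|t\|^2$. If $P\Sigma_{xz}=0$, every score $\theta^{\mathrm T}Px$ equals $v^{\mathrm T}Wx$ for some $v\perp\mathcal K$. Hence
$$
G_R(Px)\le\sup_{v\perp\mathcal K}\{2\langle v,t\rangle-\|v\|^2\}=\|t\|^2\sin^2\alpha .
$$

**(c)** The logistic loss at logit $2q$ is $\log2+\log\cosh q-yq$. Fix a head $\theta$ whose regularized gain $\Delta$ on $x$ is positive. Put $q=\theta^{\mathrm T}x/2$, $\sigma^2=\mathbb Eq^2$ and $\beta=\mathbb E[yq]-R(\theta)$. Then $\Delta\le\log2$, and Jensen's inequality gives $\Delta\le\beta-\log\cosh(\kappa\sigma)\le\beta$.

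For $|t|\le1$, the convex conjugate of $\log\cosh$ is $\sum_{j\ge1}t^{2j}/(2j(2j-1))\le t^2$. Taking $t=\beta/(\kappa\sigma)$ gives $\Delta\le\beta^2/(\kappa\sigma)^2$. If $t>1$, the same bound follows from $\Delta\le\log2$.

After SPLINCE, the score has the same covariance with $y$ and variance at most $\sigma^2/\sin^2\alpha$. Since $\log\cosh q\le q^2/2$, the best head of the form $\tau\theta$ gains at least
$$
\max_{0\le\tau\le1}\Big\{\tau\beta-\frac{\tau^2\sigma^2}{2\sin^2\alpha}\Big\}\ge\frac12\min\Big\{\beta,\frac{\beta^2\sin^2\alpha}{\sigma^2}\Big\}\ge\frac12\kappa^2\Delta\sin^2\alpha ,
$$
where we used $\kappa\le1$. ∎

### A.4 Proof of Theorem 4

Let $q$ be the largest even integer not exceeding $(\varepsilon\log(1/\varepsilon))^{-1/2}$. Then $\varepsilon q^2\to0$ and $\log q=(\frac12-o(1))\log(1/\varepsilon)$. Let $\Gamma\subset\mathbb R^m$ be the centered grid with $q$ points per side and unit spacing.

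Let $j(x)$ be the index of the coordinate of $x$ with the largest absolute value, and let $\sigma(x)$ be the sign of that coordinate. If $j(r)=j(x)$ and $\sigma(r)\ne\sigma(x)$, then $\|r-x\|\ge\|r\|_\infty+\|x\|_\infty$. Under $\mu$, the ratio $\|x\|_\infty/\sqrt{2\log d}$ tends to 1 in probability. So every edit with law $\mu$ satisfies
$$
\mathbb E\|r-x\|^2\ge\Big(8\Pr\big(j(r)=j(x),\ \sigma(r)\ne\sigma(x)\big)-o(1)\Big)\log d. \tag{10}
$$

**(a)** Take $d=q^m/2$. Let $w=F(x)$ be the image of $(j(x),\sigma(x))$ under a bijection onto $\Gamma$. It is uniform on $\Gamma$, hence centered. Let $r_0=-x$, so that $T_{r_0}(a)=F(-a)$. An edit with law $\mu$ and readout $(1-\varepsilon)T_{r_0}$ has
$$
\mathbb E\|F(x)-F(-r)\|^2=2\varepsilon\,\mathbb E\|F(x)\|^2\le\varepsilon mq^2/2\to0 .
$$
Distinct grid points are at distance at least 1, so the probability in (10) tends to 1. Finally, $8\log d=(4-o(1))\,m\log(1/\varepsilon)$.

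**(b)** Take $d=q^m$, and let $F(x)$ be the image of $j(x)$ under a bijection onto $\Gamma$. Set $z=\sigma(x)$ and
$$
\Pr(y=i\mid x)=\frac{1+F_i(x)/q}{2m},\qquad i=1,\dots,m,
$$
with the remaining probability on $y=0$. Multiplying $x$ by a fresh random sign removes $z$ and preserves $F$, so $s^\star=1$.

If a perfect eraser has signal at least $1-\varepsilon$, the computation in (a) gives $\mathbb E\|F(x)-F(r)\|^2\to0$. Independence from $z$ gives $\Pr(\sigma(r)\ne\sigma(x))=\frac12$. So the probability in (10) tends to $\frac12$, which gives the claim.

**(c)** Take $d=k$ and $\Pr(z=i\mid x)=(1+\mathrm{sign}\,x_i)/(2k)$ for $i=1,\dots,k$, with the remaining probability on $z=0$. A perfect eraser has $\mathbb E[\mathrm{sign}\,x_i\mid r]=0$. If it also has law $\mu$, then by Cauchy–Schwarz
$$
\mathbb E[x_ir_i]=\mathbb E\big[(x_i-\sqrt{2/\pi}\,\mathrm{sign}\,x_i)\,r_i\big]\le\sqrt{1-2/\pi}.
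$$
Its distortion is therefore at least $2k(1-\sqrt{1-2/\pi})\ge3k/4$. ∎
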